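\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Contiguity and the Lognormal--Poisson Limit for Quasirandom Homogeneous Constraint Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that small graph conditioning, usually carried out one model at a time, follows from symmetry. We consider $m$ i.i.d.\ constraints with bounded normalized weights, whose law is invariant under a transitive group satisfying a quasirandomness condition. The constraints may be hard or soft, sparse or dense. Our only further assumption is that the total variation distance between the planted and unplanted models with $(1+\varepsilon)m$ constraints stays bounded away from one.

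We prove that the partition function, divided by its mean, is then approximated by an explicit product over bounded sets of constraints. Each of its subsequential limits is a lognormal variable times an independent Poisson product. The two models are mutually contiguous if and only if no bounded set of constraints is an obstruction, and the limits are lognormal if bounded sets of constraints are asymptotically independent. No second moment bound is needed.

As an application, we find the exact contiguity threshold of the binary perceptron with Gaussian patterns and any bounded, even, almost everywhere continuous activation, and prove a lognormal limit at every density below it.
\end{abstract}

\section{Introduction}
In a random constraint satisfaction problem (CSP), the mean of the number of solutions $Z$ is usually easy to compute, and the difficulty lies in comparing $Z$ with its mean. Abbe, Li and Sly \cite{ALS} made this comparison for the symmetric binary perceptron of \cite{APZ}. They introduced a dense version of small graph conditioning to obtain a lognormal limit for $Z/\E Z$, and deduced contiguity, a sharp threshold and freezing (see also \cite{PX}). They expected the method to extend to other dense CSPs. This paper asks how far it extends, and why it works.

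To set up the question, let $\cX$ be a finite set with uniform measure $\pi$. A \emph{constraint} is a random function $\psi:\cX\to[0,\infty)$ with $\E\psi(x)=1$ for all $x$. Given independent copies $\psi_1,\psi_2,\dots$, the normalized partition function is
\[
W_m:=\pi\Big(\prod_{j=1}^m\psi_j\Big).
\]
For a hard constraint $S\subseteq\cX$ that contains each point with probability $p$, we take $\psi=\one_S/p$, and then $W_m=Z/\E Z$. We write $\bP$ for the law of $(\psi_1,\dots,\psi_m)$. In the \emph{planted model} $\bP^*$, one draws $x^*$ from $\pi$ and then draws the constraints independently, with their law reweighted by $\psi(x^*)$. Thus $d\bP^*/d\bP=W_m$. The same questions come up in every model of this kind.

\begin{itemize}
\item {\bf Contiguity.} Properties of a typical solution, such as freezing, are much easier to prove under $\bP^*$. To transfer them, one needs every event that is likely under $\bP^*$ to be likely under $\bP$. This also gives satisfiability with high probability. A bound $\E W_m^2=O(1)$ gives only the opposite direction of contiguity, and solutions with positive probability.

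\item {\bf The limit law.} In sparse models the limit of $W_m$ is typically a product indexed by Poisson numbers of short cycles \cite{Jan,CEJKK}. In dense models it is typically lognormal \cite{ALR,Ban,ALS,SS}. One would like to know whether other laws can occur, for instance at intermediate sparsity.

\item {\bf Small graph conditioning.} The method of Robinson and Wormald \cite{RW}, formalized by Janson \cite{Jan}, addresses both questions. One guesses a family of cycle statistics, finds their laws under $\bP$ and $\bP^*$, computes the second moment to within $1+o(1)$, and checks that the cycles account for all of the variance. This last identity is verified by a separate calculation in each application.

\item {\bf Beyond the second moment.} The second moment can be exponentially large while $\bP$ and $\bP^*$ are still contiguous. The full range of contiguity has been reached for classes of sparse factor graphs by Coja-Oghlan et al.\ \cite{CEJKK,CKM} and by Mossel, Sly and Sohn \cite{MSS}, and for the spiked Wigner model by El Alaoui, Krzakala and Jordan \cite{EKJ}. For perceptrons with a general even activation, Du, Gong, Huang and Li \cite{DGHL} recently found the fluctuations in the second moment regime, including its critical boundary. All of these proofs use the specific structure of the model.
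\end{itemize}

{\bf Our contribution.} We answer these questions for all models with bounded weights and a transitive, quasirandom symmetry group. Suppose that no test can tell the planted from the unplanted model with vanishing error, even along a subsequence, when it is given $(1+\varepsilon)m$ constraints. We prove that
\begin{equation}\label{eq:intro}
W_m\approx\prod_{B\subseteq[m],\ 1\le|B|\le D}(1+\delta_B)
\end{equation}
for a large constant $D$, where $\delta_B$ is the joint cumulant under $\pi$ of the functions $\psi_j-1$, $j\in B$. We also prove that the $\delta_B$ behave like independent random variables. This determines all possible limit laws and gives a necessary and sufficient condition for contiguity, which concerns only bounded sets of constraints. In the spirit of Friedgut's theorem \cite{Fri}, contiguity can fail only for a local reason.

The assumption on tests is the weakest possible up to the factor $1+\varepsilon$, since contiguity rules out such a test with $m$ constraints. We use the theorem to locate the contiguity threshold of perceptrons with Gaussian patterns and bounded even activations, which can lie strictly beyond the second moment regime. Our results require independent constraints, so they do not cover random regular graphs. They also say nothing about the critical point itself.

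\section{Main Results}
\subsection{Main Theorem}
All objects depend on a parameter $n\to\infty$, and $m=m(n)\to\infty$. Define the kernel
\[
K(x,y):=m\Cov(\psi(x),\psi(y)).
\]
Powers $K^d$ are taken pointwise.

\begin{defn}[Homogeneous model]
A model is \emph{homogeneous} if $\psi\le\Lambda$ for a constant $\Lambda\geq 1$ independent of $n$, and there is a transitive group $\Gamma$ of permutations of $\cX$ such that $\psi\circ\gamma$ has the law of $\psi$ for all $\gamma\in\Gamma$.
\end{defn}

\begin{defn}[Quasirandom model]\label{d:quasi}
Let $\mathcal F_r$ be the set of $f:\cX\to\R$ with $\pi(f)=0$ and $\pi(f^2)=1$ whose $\Gamma$-translates span a space of dimension at most $r$. The model is \emph{quasirandom} if, for all fixed $r,d\geq1$,
\[
\sup_{f\in\mathcal F_r}\ \pi^{\otimes2}\big(f(x)K(x,y)^df(y)\big)\to0,
\]
where the supremum of the empty set is $0$.
\end{defn}

This condition often requires no calculation. Let $\cX$ be the set of colorings of $[n]$ with prescribed class sizes, not all at most one, and let $\Gamma=S_n$. The sign representation does not occur in $L^2(\pi)$, so $\mathcal F_r$ is empty for large $n$ and every homogeneous model is quasirandom. Next let $\cX=\{\pm1\}^n$ and let $\Gamma$ be the group of signed permutations. Invariant subspaces are spanned by monomials, so for $n>r$ the set $\mathcal F_r$ contains only the parity $\chi(x)=\prod_ix_i$ and its negative. The condition then holds if each constraint reads $o(n)$ variables, because $K^d$ has degree less than $n$ in $x$. It also holds if $n$ is odd and $\psi(-x)=\psi(x)$.

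\begin{defn}[Subcritical]
The sequence $m$ is \emph{subcritical} if, for some fixed $\varepsilon>0$,
\[
\liminf_{n\to\infty}\E\min\big(1,W_{\lfloor(1+\varepsilon)m\rfloor}\big)>0.
\]
\end{defn}

The quantity $\E\min(1,W_j)$ is one minus the total variation distance between the two models with $j$ constraints, and it is nonincreasing in $j$. By the Paley--Zygmund inequality, a bounded second moment at $(1+\varepsilon)m$ is sufficient for subcriticality.

For nonempty $B\subseteq[m]$, let $\delta_B$ be the joint cumulant of $(\psi_j(x)-1)_{j\in B}$, where the constraints are held fixed and $x\sim\pi$. For example, $\delta_{\{1\}}=\pi(\psi_1)-1$ and $\delta_{\{1,2\}}=\Cov_\pi(\psi_1,\psi_2)$. Define measures on $\R$ by
\[
\rho_{d,n}(\,\cdot\,):=\frac{m^d}{d!}\,\E\big[\delta_{[d]}^2\,\one(\delta_{[d]}\in\cdot\,)\big].
\]
We write $|\rho|$ for the total mass of a measure $\rho$, and $N$ for a standard normal variable.

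\begin{thm}\label{t:main}
Consider a quasirandom homogeneous model with subcritical $m$.
\begin{enumerate}[(i)]
\item For every $\eta>0$,
\[
\lim_{D\to\infty}\limsup_{n\to\infty}\bP\bigg(\Big|W_m-\prod_{B\subseteq[m],\ 1\le|B|\le D}(1+\delta_B)\Big|>\eta\bigg)=0.
\]
\item Every subsequence has a further subsequence along which $\rho_{d,n}$ converges weakly, for each $d$, to a measure $\rho_d$. Along any such subsequence, $\rho:=\sum_d\rho_d$ is a finite measure on $[-1,\Lambda-1]$, and
\[
W_m\xrightarrow{d}W_\infty:=e^{\sigma N-\sigma^2/2}\cdot e^{S}\prod_{z\in\Pi}(1+z)e^{-z}.
\]
Here $\sigma^2=\rho(\{0\})$, $\Pi$ is a Poisson process on $\R\setminus\{0\}$ with intensity $z^{-2}\rho(dz)$, independent of $N$, and $S$ is the compensated sum of its points.
\item Along the same subsequence, $K(x,y)$ with $(x,y)\sim\pi^{\otimes2}$ converges in distribution to a variable $K_\infty$, and $\E W_\infty^2=e^{|\rho|}=\E e^{K_\infty}$.
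\end{enumerate}
\end{thm}

\subsection{Consequences}
Write $W(B):=\pi(\prod_{j\in B}\psi_j)$ for the normalized partition function of the constraints in $B$. We say that there is \emph{no local obstruction} if, for every fixed $d$,
\[
\lim_{\eta\to0}\limsup_{n\to\infty}\bP\Big(\min_{B\subseteq[m],\,|B|\le d}W(B)\le\eta\Big)=0.
\]
We say that the model is \emph{locally independent} if $\max_{B\subseteq[m],\,|B|\le d}|W(B)-1|\xrightarrow{p}0$ for every fixed $d$.

\begin{thm}[Contiguity]\label{t:contiguity}
In a quasirandom homogeneous model with subcritical $m$, $\bP(A_n)\to0$ implies $\bP^*(A_n)\to0$. The two laws are mutually contiguous if and only if there is no local obstruction. In that case $\bP(W_m>0)\to1$.
\end{thm}

\begin{thm}[Lognormal limit]\label{t:lognormal}
Consider a locally independent, quasirandom homogeneous model with subcritical $m$. Then $\bP$ and $\bP^*$ are mutually contiguous, and $K$ is tight under $\pi^{\otimes2}$. Along any subsequence on which $K\xrightarrow{d}K_\infty$,
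\[
W_m\xrightarrow{d}\mathrm{Lognormal}(-\sigma^2/2,\sigma^2),\qquad\sigma^2=\log\E e^{K_\infty}<\infty.
\]
\end{thm}

Gaussian fields are limits of many weak constraints. This gives a version of the Aizenman--Lebowitz--Ruelle theorem \cite{ALR} that makes no assumption on the form of the Hamiltonian.

\begin{thm}[Gaussian fields]\label{t:gauss}
Let $\Gamma$ act transitively on $\cX$, and let $H$ be a centered Gaussian field on $\cX$ whose covariance $K$ is $\Gamma$-invariant and satisfies Definition \ref{d:quasi}. Put $Z_\beta=\sum_xe^{\beta H(x)}$. Suppose that $\liminf_n\E\min(1,Z_\beta/\E Z_\beta)>0$ for some fixed $\beta>1$. Then $K$ is tight under $\pi^{\otimes2}$, and along any subsequence on which $K\xrightarrow{d}K_\infty$,
\[
\log\frac{Z_1}{\E Z_1}\xrightarrow{d}\mathcal N(-\sigma^2/2,\sigma^2),\qquad\sigma^2=\log\E e^{K_\infty}<\infty.
\]
\end{thm}

We now return to the perceptron. Let $\varphi:\R\to[0,1]$ be even, almost everywhere continuous, and not almost everywhere constant. For independent $g_j\sim\mathcal N(0,I_n)$ and $m=\lfloor\alpha n\rfloor$, put
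\[
Z=\sum_{x\in\{\pm1\}^n}\prod_{j=1}^m\varphi\big(\langle g_j,x\rangle/\sqrt n\big).
\]
Let $L=\varphi/\E\varphi(N)$ and $b=\E[(N^2-1)L(N)]$. For bounded $f\ge0$ and $q\in[0,1]$, write $f_q(z)=\E f(\sqrt q\,z+\sqrt{1-q}\,N)$ and $J_f(q)=\E[f_q(N)\log f_q(N)]$. Define
\[
I(q)=\sup_{r\ge0}\Big\{\frac{r(1+q)}2-\E\log\cosh(r+\sqrt r N)\Big\},\qquad
\alpha_*(\varphi)=\inf_{0<q\le1}\frac{I(q)}{J_L(q)}.
\]

\begin{thm}[Sharp threshold for even perceptrons]\label{t:perceptron}
Let $\varphi$ be as above. If $0<\alpha<\alpha_*(\varphi)$, then $\alpha b^2<1$, the laws $\bP$ and $\bP^*$ are mutually contiguous, and
\[
\frac Z{\E Z}\xrightarrow{d}\mathrm{Lognormal}\Big(\frac14\log(1-\alpha b^2),-\frac12\log(1-\alpha b^2)\Big).
\]
If $\alpha>\alpha_*(\varphi)$, then there is $c>0$ such that $Z\le e^{-cn}\E Z$ with high probability. In particular, the total variation distance between $\bP$ and $\bP^*$ tends to one.
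\end{thm}

Within the second moment regime, this limit law is due to \cite{DGHL}. The theorem also covers cases such as $\varphi(z)=\cos^2(Tz)$ with $T$ large and $\alpha=2$, where $\E Z^2/(\E Z)^2$ grows exponentially (see Section \ref{ss:perceptron}). To identify $\alpha_*$ we use the mutual information formula of Barbier et al.\ \cite{BKMMZ}.

\subsection{Small graph conditioning without graphs}
The cumulants $\delta_B$ play the role of cycles. For a sparse example, let $\psi_e(x)=1+\beta s_ex_ux_v$, where $e=uv$ is a random edge, $s_e$ is a random sign and $0<\beta\le1$. Then $\delta_B=0$ when $B$ is a forest, and $\delta_B=\beta^{|B|}\prod_{e\in B}s_e$ when $B$ is a cycle. So \eqref{eq:intro} is the familiar product over short cycles. For $\beta=1$, a frustrated cycle has $\delta_B=-1$ and is a local obstruction.

For the perceptron, a heuristic calculation explains the link with \cite{ALS}. Replace $L-1$ by its second Hermite component and $x$ by a Gaussian vector. For $|B|=d\geq2$, the cumulant becomes
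\[
\frac{b^d}2\sum_{\tau}\prod_{j\in B}\frac{\langle g_j,g_{\tau(j)}\rangle}n,
\]
where $\tau$ runs over the cyclic permutations of $B$. Summing over $B$ gives, to leading order, a multiple of the signed cycle count of \cite{ALS}. Each term is small, so only the Gaussian factor appears in the limit. Our proofs never need such a formula.

For the symmetric binary perceptron with $\pm1$ entries, local independence follows from the central limit theorem, and the second moment bound of \cite{ALS} makes every density below capacity subcritical. For odd $n$, Theorem \ref{t:lognormal} therefore applies directly. For even $n$ we do not claim that the parity satisfies Definition \ref{d:quasi}. The theorem applies instead to each of the two parity classes, which still gives contiguity.

Neither quasirandomness nor the factor $1+\varepsilon$ can be dropped. If $\cX=\{\pm1\}$ and $\psi(x)=1+sx/\sqrt m$ for a random sign $s$, then $W_m\xrightarrow{d}e^{-1/2}\cosh N$. In its critical window, the Gaussian symmetric binary perceptron is locally independent and $\E\min(1,W_m)$ is bounded below, but $\bP(Z=0)$ does not tend to zero \cite{SS}.

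\section{Proof Outline}
Let $P$ be the law of one constraint, let $\lambda=mP$, and write $h_j=\psi_j-1$. When $W_j>0$, let $\mu_j$ be the Gibbs measure on $\cX$, proportional to $\prod_{i\le j}\psi_i$. Under $\bP^*$, it is the conditional law of $x^*$ given the first $j$ constraints.

The first step turns subcriticality into moment bounds. Let $W^{(t)}$ be the normalized partition function with a Poisson$(tm)$ number of constraints, and consider the R\'enyi divergences
\[
\Psi(t,s):=\frac1s\log\E\big[(W^{(t)})^{1+s}\big],\qquad\Psi(t,0):=\E\big[W^{(t)}\log W^{(t)}\big].
\]
One can raise the order of the divergence by giving up some constraints. The proof is modeled on Gross's derivation of hypercontractivity from a logarithmic Sobolev inequality \cite{Gro}.

\begin{lem}\label{l:renyi}
In a homogeneous model, put $A=8\Lambda^3$. For $t>0$ and $-1/2\le s\le s'\le1$,
\[
\Psi\big(te^{-A(s'-s)},s'\big)\le\Psi(t,s).
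\]
\end{lem}

This controls $K$ both for two uniform points and for two samples from the Gibbs measure.

\begin{lem}\label{l:overlap}
In a homogeneous model with subcritical $m$, there are constants $\theta,C>0$ such that, for large $n$,
\[
\pi^{\otimes2}\big(e^{\theta|K|}\big)\le C\qquad\text{and}\qquad\E^*\sqrt{\mu_m^{\otimes2}(K^2)}\le C.
\]
\end{lem}

The next three lemmas are stated under the assumptions of Theorem \ref{t:main}. We regard $\delta_B$ as a function of $(\psi_j)_{j\in B}$, and write $\lambda^B$ for the product measure in these variables. Quasirandomness enters only in the following lemma, through the eigenvalue multiplicity argument of Sarnak--Xue \cite{SX} and Gowers \cite{Gow}.

\begin{lem}\label{l:cumulant}
Fix a nonempty finite set $B$. Then $\sup|\delta_B|=O(1)$ and $\int\delta_B^2\,d\lambda^B=O(1)$, and the integral of $\delta_B$ over any one variable is zero. Moreover, for every partition of $B$ into two nonempty sets $B'$ and $B''$:
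\begin{enumerate}[(a)]
\item $\int\delta_B^2\,d\lambda^{B''}\to0$, uniformly in the variables in $B'$;
\item the operator from $L^2(\lambda^{B''})$ to $L^2(\lambda^{B'})$ with kernel $\delta_B$ has norm $o(1)$.
\end{enumerate}
\end{lem}

Condition (b) is the type of hypothesis that yields central limit theorems for degenerate $U$-statistics, as in de Jong \cite{dJ}. Together with (a), it also determines the Poisson part of the limit. Define
\[
u_B:=\pi\Big(\prod_{j\in B}h_j\Big),\qquad U_\ell:=\sum_{B\subseteq[m],\,|B|=\ell}u_B,\qquad Y_{d,k}:=\sum_{B\subseteq[m],\,|B|=d}\delta_B^k .
\]
Then $W_m=\sum_\ell U_\ell$ is the orthogonal decomposition used in the low-degree method (see \cite{Kun}), and
\begin{equation}\label{eq:Unorm}
\E U_\ell^2=\binom m\ell m^{-\ell}\,\pi^{\otimes2}(K^\ell).
\end{equation}

By Lemma \ref{l:cumulant}, for each $d$ the measures $\rho_{d,n}$ have bounded mass and bounded support. We may therefore pass to a subsequence along which $\rho_{d,n}\to\rho_d$ for all $d$. Independently for each $d$, take a standard normal $N_d$ and a Poisson process $\Pi_d$ with intensity $z^{-2}\rho_d(dz)$ on $\R\setminus\{0\}$. Let $S_d$ be the compensated sum of $\Pi_d$, and let $\sigma_d^2=\rho_d(\{0\})$. Put
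\[
\hat Y_{d,1}=\sigma_dN_d+S_d,\qquad\hat Y_{d,k}=\sigma_d^2\one(k=2)+\sum_{z\in\Pi_d}z^k\quad(k\ge2),
\]
and define the random entire functions
\[
\cE_d(s)=\exp\big(s\hat Y_{d,1}-s^2\sigma_d^2/2\big)\prod_{z\in\Pi_d}(1+sz)e^{-sz},\qquad\cE_{\le D}(s)=\prod_{d\le D}\cE_d(s^d).
\]
Let $\hat U_\ell$ be the coefficient of $s^\ell$ in $\cE_{\le D}(s)$, which is the same for all $D\ge\ell$.

\begin{lem}\label{l:limit}
Each $\rho_d$ is supported in $[-1,\Lambda-1]$. Along the subsequence, the variables $Y_{d,k}$ and $U_\ell$ converge to $\hat Y_{d,k}$ and $\hat U_\ell$, jointly in distribution and in all mixed moments. Jointly with these, $\prod_{|B|=d}(1+\delta_B)\xrightarrow{d}\cE_d(1)$ for all $d$.
\end{lem}

It remains to show that the terms of high degree are negligible. For this we truncate the second moment according to the overlap of two Gibbs samples, as in \cite{CEJKK,MSS}. Write $U_{\le D}=\sum_{\ell\le D}U_\ell$ and $\hat U_{\le D}=\sum_{\ell\le D}\hat U_\ell$.

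\begin{lem}\label{l:second}
The mass $V:=\sum_d|\rho_d|$ is finite. Along the subsequence, $K\xrightarrow{d}K_\infty$ with $\E e^{K_\infty}=e^V$. The numbers $e_D:=(e^V-\E\hat U_{\le D}^2)^{1/2}$ tend to zero, and
\[
\limsup_n\E|W_m-U_{\le D}|\le e_D,\qquad\|\cE_{\le D}(1)-\hat U_{\le D}\|_2\le e_D.
\]
\end{lem}

\section{Proofs of Main Results}
Constants denoted by $C$ or implicit in $O(\cdot)$ do not depend on $n$.

\subsection{Proof of Lemma \ref{l:renyi}}
Write $W=W^{(t)}$, and let $M(t,s)=\E W^{1+s}=\E^*W^s$. Since $W_j\le\Lambda^j$, the function $M$ is smooth for $t>0$ and $s>-1$, and $\Psi$ is continuous at $s=0$. Fix $s\in[-1/2,1]\setminus\{0\}$. Let $\mu$ be the Gibbs measure. Adding a constraint $\psi$ multiplies $W$ by $w:=\mu(\psi)\in[0,\Lambda]$, and $\int(w-1)\,d\lambda=0$. Put
\[
v=\frac1M\,\E^*\Big[W^s\int(w-1)^2\,d\lambda\Big].
\]
The function $w^{1+s}/s$ has second derivative $(1+s)w^{s-1}\ge1/(2\Lambda^2)$ on $(0,\Lambda]$. Differentiating the Poisson weights in $t$ therefore gives
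\begin{equation}\label{eq:dt}
\partial_t\Psi=\frac1{M}\,\E^*\Big[W^s\int\frac{w^{1+s}-1}s\,d\lambda\Big]\ge\frac v{4\Lambda^2}.
\end{equation}

Next, $\partial_s\Psi=\Ent^*(W^s)/(s^2M)$, where $\Ent F=\E F\log F-\E F\log\E F$. We use Wu's inequality \cite{Wu}: if $F$ is a positive integrable functional of a Poisson process $\omega$ with intensity $\nu$, then
\[
\Ent F\le\E\int F(\omega)\,\Phi\Big(\frac{F(\omega+\psi)}{F(\omega)}\Big)\,\nu(d\psi),\qquad\Phi(r)=r\log r-r+1 .
\]
Given $x^*$, the planted constraints form a Poisson process with intensity $t\psi(x^*)\lambda(d\psi)$. By transitivity, the conditional law of $W$ does not depend on $x^*$. Hence $\Ent^*(W^s)$ equals the entropy computed conditionally on $x^*$, to which Wu's inequality applies. We average the resulting bound over $x^*$. The law of $x^*$ given the constraints is $\mu$, so the factor $\psi(x^*)$ becomes $w$:
\[
\Ent^*(W^s)\le t\,\E^*\Big[W^s\int_{w>0}w\,\Phi(w^s)\,d\lambda\Big].
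\]
We have $\Phi(e^y)\le\frac12y^2\max(1,e^y)$ and $w\log^2w\le(w-1)^2$. For $1\le w\le\Lambda$, these give $w\Phi(w^s)\le\frac12\Lambda s^2(w-1)^2$. For $w<1$, they give
\[
w\Phi(w^s)\le\tfrac12s^2\sqrt w\log^2w\le2s^2(1-\sqrt w)^2\le2s^2(w-1)^2.
\]
Thus $\partial_s\Psi\le2\Lambda tv\le At\,\partial_t\Psi$ by \eqref{eq:dt}. It follows that $s\mapsto\Psi(te^{-As},s)$ is nonincreasing on $[-1/2,1]$ for every $t>0$. \qed

\subsection{Proof of Lemma \ref{l:overlap}}
Since $W_j$ is a martingale under $\bP$, the divergence $\mathsf{KL}_j:=\E W_j\log W_j=\E^*\log W_j$ is nonnegative and nondecreasing in $j$. Let $t_0=1+\varepsilon/2$. Choose $s_0\in(0,1/2]$ such that $t_1:=t_0e^{-As_0}\ge1+\varepsilon/4$. A Poisson$(t_0m)$ variable is at most $(1+\varepsilon)m$ with high probability, and $w^{1-s_0}\ge\min(1,w)$. So subcriticality gives $\Psi(t_0,-s_0)\le C$. By Lemma \ref{l:renyi},
\[
\Psi(t_1,0)\le C\qquad\text{and}\qquad\Psi(\theta,1)\le C,\quad\text{where }\theta=t_1e^{-A}.
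\]
Now $\Psi(\theta,1)=\log\pi^{\otimes2}(e^{\theta K})$. All moments $\pi^{\otimes2}(K^d)=\int u_{[d]}^2\,d\lambda^{[d]}$ are nonnegative, so $\pi^{\otimes2}(\cosh\theta K)\le\pi^{\otimes2}(e^{\theta K})$. This proves the first bound.

For the second bound, let $m_1=\lfloor(1+\varepsilon/16)m\rfloor$ and $m_2=\lfloor(1+\varepsilon/8)m\rfloor$. The bound on $\Psi(t_1,0)$ gives $\mathsf{KL}_{m_2}\le C$. Define $a_j\in L^2(\lambda)$ and $b_j,c_j\in L^2(\lambda^{\otimes2})$ by
\[
a_j(\psi)=\mu_j(\psi-1),\qquad b_j(\psi,\psi')=\mu_j\big((\psi-1)(\psi'-1)\big),\qquad c_j=b_j-a_j\otimes a_j .
\]
Then $\|a_j\|^2=\mu_j^{\otimes2}(K)$ and $\|b_j\|^2=\mu_j^{\otimes2}(K^2)$. Under $\bP^*$, both $a_j$ and $b_j$ are martingales, because they are conditional expectations of functions of $x^*$. Given the first $j$ constraints, $\psi_{j+1}$ has density $1+a_j\le\Lambda$ with respect to $P$. Hence
\begin{equation}\label{eq:KL}
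\mathsf{KL}_{j+1}-\mathsf{KL}_j=\E^*\int(1+a_j)\log(1+a_j)\,dP\ge\frac{\E^*\|a_j\|^2}{2\Lambda m}.
\end{equation}
The right side is nondecreasing in $j$. Summing over $m_1\le j<m_2$ gives $\E^*\|a_{m_1}\|^2\le C$.

Bayes' rule gives $a_{j+1}-a_j=c_j(\cdot,\psi_{j+1})/(1+a_j(\psi_{j+1}))$. Also $c_j(\cdot,\psi')=0$ whenever $1+a_j(\psi')=0$. Therefore
\[
\E^*\|a_{j+1}-a_j\|^2\ge\frac{\E^*\|c_j\|^2}{\Lambda m}.
\]
The sum of the left side over $m\le j<m_1$ is at most $\E^*\|a_{m_1}\|^2$. So some $j$ in this range has $\E^*\|c_j\|^2\le C$. Since $\|b_j\|$ is a submartingale,
\[
\E^*\|b_m\|\le\E^*\|b_j\|\le\E^*\|c_j\|+\E^*\|a_j\|^2\le C.
\]
This proves the second bound. \qed

\subsection{Proof of Lemma \ref{l:cumulant}}
Let $L_0^2$ be the space of mean zero functions in $L^2(\pi)$, and write $h_B=\prod_{j\in B}h_j$. For nonempty $B$, define $H_B:L^2_0\to L^2(\lambda^B)$ by $H_Bf=\pi(fh_B)$. We first show that
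\begin{equation}\label{eq:H}
\|H_B\|\to0 .
\end{equation}
Let $T$ be the operator on $L^2(\pi)$ with kernel $K^{|B|}$, so that $\|H_Bf\|^2=\langle f,Tf\rangle$. It commutes with $\Gamma$, so by transitivity it preserves the constants and $L_0^2$. By Lemma \ref{l:overlap}, its Hilbert--Schmidt norm is at most $C$. If its top eigenvalue on $L^2_0$ is at least $\eta$, then the corresponding eigenspace is invariant and has dimension at most $C^2/\eta^2$. Definition \ref{d:quasi} excludes this for large $n$, which proves \eqref{eq:H}.

The cumulant is given by
\begin{equation}\label{eq:cum}
\delta_B=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{E\in\mathcal P}u_E,
\end{equation}
where $\mathcal P$ runs over the partitions of $B$. We have $|u_E|\le\Lambda^{|E|}$ and $\int u_E^2\,d\lambda^E=\pi^{\otimes2}(K^{|E|})=O(1)$. Also $u_E$ integrates to zero in each of its variables. This gives the first three assertions.

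For $E\subseteq B$, put $E'=E\cap B'$ and $E''=E\cap B''$. Write $u_E=u_{E'}u_{E''}+v_E$, where $v_E=\Cov_\pi(h_{E'},h_{E''})$ vanishes unless $E'$ and $E''$ are both nonempty. Substitute this into \eqref{eq:cum} and expand. The terms with no factor $v_E$ add up to the joint cumulant of $(h_j(x))_{j\in B'}$ and $(h_j(y))_{j\in B''}$ for independent $x$ and $y$, which is zero. Every other term is a product of functions of disjoint sets of variables. At least one factor is some $v_E$, and the others are of the form $v_E$, $u_{E'}$ or $u_{E''}$.

With the variables in $E'$ fixed, $v_E=H_{E''}(h_{E'}-u_{E'})$. By \eqref{eq:H}, this has norm $o(1)$ in $L^2(\lambda^{E''})$, uniformly in the fixed variables. This proves (a). As an operator, $v_E$ equals $H_{E'}H_{E''}^*$, which has norm $o(1)$. Operator norms multiply under tensor products, so (b) follows. \qed

\subsection{Proof of Lemma \ref{l:limit}}
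We first show that distinct overlapping sets do not contribute to any moment.

\begin{lem}\label{l:network}
Fix nonempty finite sets $B_1,\dots,B_r$, not necessarily distinct, such that each element of their union $E$ lies in at least two of them. Then $\int\prod_i\delta_{B_i}\,d\lambda^E=O(1)$. The integral tends to zero unless any two of the sets are equal or disjoint.
\end{lem}

\begin{proof}
Call a function $f$ of the variables in $B$ \emph{tame} if $\int f^2\,d\lambda^{B'}=O(1)$, uniformly in the remaining variables, for every $B'\subseteq B$. We include $B'=\emptyset$, so tame functions are bounded. By Lemma \ref{l:cumulant}, each $\delta_B$ is tame. We claim that for tame functions $f_i$ on sets $B_i$ as in the statement,
\begin{equation}\label{eq:finner}
\int\prod_i|f_i|\,d\lambda^E\le C\prod_i\|f_i\|_2^{2/r}.
\end{equation}
We use Finner's inequality \cite{Fin}: on a product measure space, if each variable occurs in exactly $q$ of the functions $F_i\ge0$, then $\int\prod_iF_i\le\prod_i\|F_i\|_q$, each norm being taken over the variables of $F_i$.

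Let $E_q$ be the set of elements that lie in exactly $q$ of the $B_i$. Put $F_{i,1}=|f_i|$, and for $2\le q\le r$ put
\[
F_{i,q}=\Big(\int F_{i,q-1}^q\,d\lambda^{B_i\cap E_q}\Big)^{1/q}.
\]
Finner's inequality gives $\int\prod_iF_{i,q-1}\,d\lambda^{E_q}\le\prod_iF_{i,q}$. By induction on $q$,
\[
F_{i,q}^q\le C\int f_i^2\,d\lambda^{B_i\cap(E_2\cup\dots\cup E_q)}=O(1),
\]
since the bound for $q$ implies $F_{i,q}^{q+1}\le CF_{i,q}^q$. Integrating over $E_2,\dots,E_r$ in turn proves \eqref{eq:finner}, and with it the first assertion.

For the second assertion, we may assume that $B_1\cap B_2\ne\emptyset$ and $B_1\setminus B_2\ne\emptyset$. Let $E_0$ consist of the elements of $B_1\cap B_2$ that lie in none of $B_3,\dots,B_r$. Merge the first two factors into
\[
f=\int\delta_{B_1}\delta_{B_2}\,d\lambda^{E_0}.
\]
Every remaining variable still occurs in at least two factors. By Cauchy--Schwarz, $f^2\le G_1G_2$, where $G_i=\int\delta_{B_i}^2\,d\lambda^{E_0}$. In any partial integral of $G_1G_2$, we can first integrate $G_1$ over those variables of integration that lie in $B_1\setminus B_2$, and bound the result uniformly. What remains is a partial integral of $G_2$. So $f$ is tame.

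If $E_0\ne B_1\cap B_2$, then $\int G_1\,d\lambda^{B_1\setminus B_2}=o(1)$ uniformly by Lemma \ref{l:cumulant}(a), and hence $\|f\|_2\to0$. If $E_0=B_1\cap B_2$, then $\|f\|_2\le o(1)\|\delta_{B_2}\|_2$ by Lemma \ref{l:cumulant}(b). In both cases, \eqref{eq:finner} applied to the merged family completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:limit}]
\emph{The support.} Let $B=[d]$ and $\emptyset\ne E\subsetneq B$. Lemma \ref{l:cumulant}(a) gives $\int\delta_B^2u_E^2\,d\lambda^B\to0$. So, outside a set of vanishing $\delta_B^2\lambda^B$-measure, $u_E=o(1)$ for all such $E$. There, \eqref{eq:cum} and the identity $W(B)=\sum_{E\subseteq B}u_E$ give
\[
W(B)=1+\delta_B+o(1),\qquad W(B\setminus\{d\})=1+o(1).
\]
Since $0\le W(B)\le\Lambda W(B\setminus\{d\})$, the measure $\rho_d$ is supported in $[-1,\Lambda-1]$.

\emph{The power sums.} Expand $\E\prod_{i\le r}Y_{d_i,k_i}$ as a sum over tuples $(B_1,\dots,B_r)$, and group the tuples by their intersection pattern. A pattern whose union has $v$ elements occurs $O(m^v)$ times. Each occurrence contributes $m^{-v}$ times the integral of $\prod_i\delta_{B_i}^{k_i}$ against $\lambda^{\otimes v}$. This integral is zero if some variable occurs only once. Otherwise Lemma \ref{l:network} applies, with $B_i$ listed $k_i$ times. So only patterns whose sets are pairwise equal or disjoint survive, and
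\[
\E\prod_{i\le r}Y_{d_i,k_i}\to\sum_{\mathcal P}\prod_{Q\in\mathcal P}\gamma_Q ,
\]
where $\mathcal P$ runs over the partitions of $[r]$. Here $\gamma_Q=\int z^{k-2}\rho_d(dz)$ if all $d_i$ with $i\in Q$ equal $d$ and $k:=\sum_{i\in Q}k_i\ge2$, and $\gamma_Q=0$ otherwise.

By Campbell's formula, $\gamma_Q$ is the joint cumulant of $(\hat Y_{d_i,k_i})_{i\in Q}$. Thus all mixed moments converge to those of the $\hat Y_{d,k}$. These variables have finite moment generating functions, because $\rho_d$ has bounded support. Joint convergence in distribution follows.

\emph{The variables $U_\ell$.} The moment--cumulant formula gives
\[
U_\ell=\sum_{\mathcal B}\prod_{B\in\mathcal B}\delta_B ,
\]
where $\mathcal B$ runs over families of pairwise disjoint nonempty subsets of $[m]$ whose sizes add up to $\ell$. Let $\tilde U_\ell$ be the same sum over families of distinct sets. Every term of $\tilde U_\ell-U_\ell$ contains two distinct overlapping sets. Expanding as above and applying Lemma \ref{l:network}, we find that every moment of $\tilde U_\ell-U_\ell$ tends to zero. As formal power series,
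\[
\sum_\ell s^\ell\tilde U_\ell=\prod_B(1+s^{|B|}\delta_B)=\exp\Big(\sum_{d,k\ge1}\frac{(-1)^{k-1}}ks^{dk}Y_{d,k}\Big).
\]
Hence $\tilde U_\ell$ is a fixed polynomial in the $Y_{d,k}$, and $\hat U_\ell$ is the same polynomial in the $\hat Y_{d,k}$. This proves the claim for $U_\ell$.

\emph{The products.} In the same way, the Taylor coefficients of $E_d(s):=\prod_{|B|=d}(1+s\delta_B)$ converge jointly to those of $\cE_d(s)$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives
\[
\sup_{|s|\le2}|E_d(s)|\le\exp(2|Y_{d,1}|+2Y_{d,2}),
\]
and the right side is tight. By Cauchy's estimates, truncating the Taylor series of $E_d$ at degree $k$ changes $E_d(1)$ by at most $2^{-k}$ times this bound. Letting $n\to\infty$ and then $k\to\infty$ gives the joint convergence of $E_d(1)$ to $\cE_d(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{l:second}}
We use two standard consequences of the exponential formulas for Gaussian variables and Poisson processes. First, for complex $s$ and $s'$,
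\begin{equation}\label{eq:cov}
\E\big[\cE_{\le D}(s)\cE_{\le D}(s')\big]=\exp\Big(\sum_{d\le D}|\rho_d|(ss')^d\Big).
\end{equation}
So the Taylor coefficients of $\cE_{\le D}$ are orthogonal, and $\E\hat U_\ell^2$ is the coefficient of $t^\ell$ in $\exp(\sum_d|\rho_d|t^d)$.

Second, $\cE_d(s)$ is a probability density for $s\in[0,1]$. Reweighting by it shifts $N_d$ by $s\sigma_d$ and multiplies the intensity of $\Pi_d$ by $1+sz$. Under the new law, $\hat Y_{d,1}$ has mean $s|\rho_d|$ and variance $\int(1+sz)\rho_d(dz)$.

\emph{The mass is finite.} Put $T=\sum_{d\le D}Y_{d,1}$, $\hat T=\sum_{d\le D}\hat Y_{d,1}$ and $V_D=\sum_{d\le D}|\rho_d|$. Under $\bP$, the mean of $T$ is zero and its variance tends to $V_D$. For $k=1,2$, the variable $T^k$ is a sum of functions of at most $2D$ constraints, so it is orthogonal to $U_\ell$ for $\ell>2D$. By Lemma \ref{l:limit},
\[
\E^*T^k=\E[T^kU_{\le2D}]\to\E[\hat T^k\hat U_{\le2D}].
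\]
The reweighting formulas show that $s\mapsto\E[\hat T^k\cE_{\le2D}(s)]$ is a polynomial of degree at most $2D$. The limit above is therefore its value at $s=1$. This gives
\[
\E^*T\to V_D,\qquad\Var^*T\to\sum_{d\le D}\int(1+z)\rho_d(dz)\le\Lambda V_D .
\]
If $V_D>0$, Chebyshev's inequality yields
\[
\E\min(1,W_m)\le\bP(T>V_D/2)+\bP^*(T\le V_D/2)\le\frac{4(1+\Lambda)}{V_D}+o(1).
\]
The left side is bounded below, so $V<\infty$.

It follows that $\sum_\ell\E\hat U_\ell^2=e^V$, and so $e_D\to0$. By \eqref{eq:cov},
\[
\|\cE_{\le D}(1)-\hat U_{\le D}\|_2^2=e^{V_D}-\E\hat U_{\le D}^2\le e_D^2.
\]
By \eqref{eq:Unorm}, $\pi^{\otimes2}(K^\ell)\to\ell!\,\E\hat U_\ell^2$. Together with the exponential moment bound of Lemma \ref{l:overlap}, this shows that $K$ converges in distribution to a variable $K_\infty$ with these moments. The even terms give $\E\cosh K_\infty\le e^V$, so we may sum all the terms to get $\E e^{K_\infty}=e^V$.

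\emph{The truncated second moment.} Fix $\eta\in(0,1)$, and let
\[
\cA=\big\{W_m>0,\ \mu_m^{\otimes2}(K>r)\le\eta\big\}.
\]
By Lemma \ref{l:overlap} and Markov's inequality, we can fix $r$ such that $\E[W_m\one_{\cA^c}]=\bP^*(\cA^c)\le\eta$ for large $n$. Since $\E\psi(x)\psi(y)=1+K(x,y)/m$,
\[
(1-\eta)\,\E[W_m^2\one_\cA]\le\E\big[W_m^2\,\mu_m^{\otimes2}(K\le r)\big]=\pi^{\otimes2}\big((1+K/m)^m\one(K\le r)\big)\le\pi^{\otimes2}\big(e^{\min(K,r)}\big).
\]
The limit of the right side is at most $e^V$.

Next, $\E^*U_{\le D}^2=\E[U_{\le D}^2U_{\le2D}]\le C_D$ by Lemma \ref{l:limit}, where $C_D$ does not depend on $\eta$. By Cauchy--Schwarz,
\[
\E[W_m\one_\cA U_{\le D}]=\E U_{\le D}^2-\E^*[U_{\le D}\one_{\cA^c}]\ge\E U_{\le D}^2-\sqrt{C_D\eta}.
\]
Combining these bounds,
\[
\limsup_n\E(W_m\one_\cA-U_{\le D})^2\le\frac{e^V}{1-\eta}-\E\hat U_{\le D}^2+2\sqrt{C_D\eta}.
\]
Finally, $\E|W_m-U_{\le D}|\le\eta+\|W_m\one_\cA-U_{\le D}\|_2$. Letting $\eta\to0$ completes the proof. \qed

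\subsection{Proof of Theorem \ref{t:main}}
We work along a subsequence on which all $\rho_{d,n}$ converge. The variables $\cE_{\le D}(1)$ form a martingale in $D$ with mean one and second moment $e^{V_D}\le e^V$. They converge almost surely and in $L^2$. Their limit has the law of $W_\infty$, with $\Pi=\bigcup_d\Pi_d$, $S=\sum_dS_d$ and $\sigma N=\sum_d\sigma_dN_d$. The product over $\Pi$ converges absolutely because $\E\sum_{z\in\Pi}z^2\le V$. In particular, $\E W_\infty=1$ and $\E W_\infty^2=e^V$.

By Lemma \ref{l:limit}, for each $D$,
\[
\Big(U_{\le D},\prod_{1\le|B|\le D}(1+\delta_B)\Big)\xrightarrow{d}\big(\hat U_{\le D},\cE_{\le D}(1)\big).
\]
Together with Lemma \ref{l:second}, this gives (ii) and (iii). It also bounds the limsup in (i), along the subsequence, by $4e_D/\eta$.

To prove (i) for the full sequence, we need $e_D\to0$ uniformly over such subsequences. Put $t=1+\varepsilon/2$. The sequence $\lfloor tm\rfloor$ is also subcritical, the model remains quasirandom, and the corresponding limit measures are $t^d\rho_d$. The bound on the mass in the proof of Lemma \ref{l:second} then gives $\sum_dt^d|\rho_d|\le C$, with $C$ independent of the subsequence. Hence
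\[
e_D^2=\sum_{\ell>D}\E\hat U_\ell^2\le t^{-D}\sum_\ell t^\ell\,\E\hat U_\ell^2\le t^{-D}e^C ,
\]
which proves (i). \qed

\subsection{Proof of Theorem \ref{t:contiguity} and Theorem \ref{t:lognormal}}
It suffices to argue along a subsequence as in Theorem \ref{t:main}(ii). By Le Cam's first lemma, $\E W_\infty=1$ gives the first assertion of Theorem \ref{t:contiguity}, and mutual contiguity is equivalent to $W_\infty>0$ almost surely. An absolutely convergent product vanishes only if one of its factors does. So mutual contiguity is equivalent to $\rho(\{-1\})=0$.

We need two facts. First, if $f$ is continuous and vanishes near zero, then
\begin{equation}\label{eq:pp}
\sum_{|B|=d}f(\delta_B)\xrightarrow{d}\sum_{z\in\Pi_d}f(z).
\end{equation}
This follows from Lemma \ref{l:limit}, by approximating $f(z)/z^2$ uniformly with polynomials and using the tightness of $Y_{d,2}$.

Second, for every fixed $d$,
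\begin{equation}\label{eq:local}
\max_{|B|\le d}\Big|W(B)-\prod_{\emptyset\ne E\subseteq B}(1+\delta_E)\Big|\xrightarrow{p}0 .
\end{equation}
Indeed, by the moment--cumulant formula, the difference is a sum of boundedly many products of cumulants. Each product contains a factor $\delta_E\delta_{E'}$ with $E$ and $E'$ distinct and overlapping. By Lemma \ref{l:network}, the sum of $\E\delta_E^2\delta_{E'}^2$ over all such pairs of sets of size at most $d$ tends to zero.

Suppose that $\rho(\{-1\})=0$. By \eqref{eq:pp}, $\min_{|E|\le d}(1+\delta_E)$ is bounded away from zero in probability. By \eqref{eq:local}, there is no local obstruction.

Conversely, suppose that $\rho_d(\{-1\})>0$ for some $d$, and fix $\eta>0$. By \eqref{eq:pp}, with probability at least $1-e^{-\rho_d(\{-1\})}-o(1)$, some $B$ of size $d$ has $|1+\delta_B|\le\eta$. By \eqref{eq:local}, this set has $W(B)\le C\eta+o(1)$. So there is a local obstruction, and Theorem \ref{t:contiguity} is proved.

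Now assume local independence, which excludes local obstructions. By inclusion--exclusion and \eqref{eq:cum}, $\max_{|B|=d}|\delta_B|\xrightarrow{p}0$. By \eqref{eq:pp}, each $\Pi_d$ is empty, so $\rho$ is concentrated at zero. Theorem \ref{t:lognormal} follows from Lemma \ref{l:overlap} and parts (ii) and (iii) of Theorem \ref{t:main}. \qed

\subsection{Proof of Theorem \ref{t:gauss}}
Write $K(x,y)=\sum_if_i(x)f_i(y)$ as a finite sum. Let $\xi(x)=\sum_is_if_i(\gamma x)$, where the $s_i$ are independent uniform signs and $\gamma$ is an independent uniform element of $\Gamma$. Then $\xi$ is bounded and centered, has covariance $K$, and has an invariant law.

Take $\psi=1+\xi/\sqrt m$. For fixed $n$ and $m\to\infty$, the central limit theorem and the law of large numbers give $W_{\lfloor tm\rfloor}\xrightarrow{d}Z_{\sqrt t}/\E Z_{\sqrt t}$. Choose $m=m(n)\geq n$ so large that $|\psi-1|\le1/n$, and that these two laws are within L\'evy distance $1/n$ for $t=1$ and for $t=\beta^2$. The resulting model is homogeneous with $\Lambda=2$ and has kernel $K$. It is quasirandom and locally independent, and $m$ is subcritical. Theorem \ref{t:lognormal} applies. \qed

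\subsection{Proof of Theorem \ref{t:perceptron}}\label{ss:perceptron}
Here $\psi(x)=L(\langle g,x\rangle/\sqrt n)$, and the model is homogeneous under signed permutations. Put $R=\langle x,y\rangle/n$. The Hermite expansion of $L$ gives
\[
K(x,y)=m\,k(R),\qquad k(R)=\sum_{i\ge1}k_iR^{2i},\qquad k_i\ge0,\quad k_1=\frac{b^2}2,\quad k(1)=\Var L(N)>0.
\]
In particular, $K\xrightarrow{d}\alpha b^2N^2/2$ under $\pi^{\otimes2}$.

\emph{Quasirandomness.} Only the parity $\chi$ has to be checked. The power series $k^d$ has nonnegative coefficients with sum $k(1)^d$, and $\chi(x)\chi(y)$ is orthogonal to $R^j$ for $j<n$. Hence
\[
\pi^{\otimes2}\big(\chi(x)K^d\chi(y)\big)\le(m\,k(1))^d\,\pi^{\otimes2}(|R|^n)\le(m\,k(1))^d\big(2^{-n}+2e^{-n/8}\big)\to0 .
\]

\emph{Local independence.} With high probability, all entries of the $g_j$ are at most $\log n$ in absolute value, and $|\langle g_i,g_j\rangle/n-\one(i=j)|\le n^{-1/3}$ for all $i,j\le m$. Take any sequence of $d$-tuples of vectors with these properties. By Lindeberg's theorem, their inner products with $x/\sqrt n$ converge under $\pi$ to independent standard normals. Since $L$ is bounded and almost everywhere continuous, $W(B)\to1$ uniformly over such tuples.

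\emph{The divergence at scale $n$.} We claim that for every $\alpha>0$,
\begin{equation}\label{eq:RS}
\frac1n\mathsf{KL}_{\lfloor\alpha n\rfloor}\to F(\alpha):=\sup_{0\le q\le1}\{\alpha J_L(q)-I(q)\}.
\end{equation}
We use the following case of \cite[Theorem 1]{BKMMZ}. Let $x^*$ be uniform on $\{\pm1\}^n$, and let $g_1,\dots,g_M$ be independent standard Gaussian vectors, with $M/n\to a$. Given these, draw independent labels $y_j\in\{0,1\}$, where $y_j=y$ with probability $p_y(\langle g_j,x^*\rangle/\sqrt n)$ and the functions $p_y$ are almost everywhere continuous. Then
\[
\frac1n\E\log\pi\Big(\prod_{j\le M}p_{y_j}\big(\langle g_j,x\rangle/\sqrt n\big)\Big)\to\sup_{0\le q\le1}\big\{aJ_{p_0}(q)+aJ_{p_1}(q)-I(q)\big\}.
\]
For small $\eta>0$, take $a=\alpha/\eta$, $p_1=\eta L$ and $p_0=(1-\eta)L^0$, where $L^0=(1-\eta L)/(1-\eta)$. Then $0\le J_{L^0}(q)\le\Var L^0(N)=O(\eta^2)$.

Let $\Delta_n$ be the Kullback--Leibler divergence of the labeled sample from the sample whose labels are Bernoulli$(\eta)$ and independent of the patterns. Subtracting $a(\eta\log\eta+(1-\eta)\log(1-\eta))$ from both sides above gives $\lim\Delta_n/n=F(\alpha)+O(\eta)$.

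On the other hand, the labels have the same law in both samples, so we may condition on them. The patterns labeled $1$ form a planted perceptron. Their number differs from $\alpha n$ by $o(n)$ in expectation, and $0\le\mathsf{KL}_{j+1}-\mathsf{KL}_j\le\log\Lambda$. By the chain rule and convexity, each pattern labeled $0$ adds between $0$ and $J_{L^0}(1)$ to the divergence. Therefore $\Delta_n=\mathsf{KL}_{\lfloor\alpha n\rfloor}+O(\eta n)+o(n)$. Letting $\eta\to0$ proves \eqref{eq:RS}.

The function $r\mapsto\E\log\cosh(r+\sqrt rN)-r/2$ is nonnegative and convex \cite[Appendix B]{BKMMZ}, and it equals $r^2/4+O(r^3)$ near zero. Hence $I(0)=0$, and $I(q)\sim q^2/4$ as $q\to0$. In particular, $F(\alpha)=0$ for $\alpha\le\alpha_*$, and $F(\alpha)>0$ for $\alpha>\alpha_*$. Moreover, $(L_q(N)-1)/q\to b(N^2-1)/2$ in $L^2$, so Fatou's lemma gives $\liminf_{q\to0}J_L(q)/q^2\ge b^2/4$. Thus $\alpha_*b^2\le1$.

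\emph{Below the threshold.} Fix $\alpha<\alpha_1<\alpha_2<\alpha_*$, and let $j=\lfloor\alpha_1n\rfloor$. By \eqref{eq:RS}, $\mathsf{KL}_{\lfloor\alpha_2n\rfloor}=o(n)$. Summing \eqref{eq:KL} from $j$ to $\alpha_2n$ gives $\E^*\mu_j^{\otimes2}(k(R))\to0$. The function $k(R)$ is strictly increasing in $|R|$. So for every $\eta>0$, the event $\cA=\{\mu_j^{\otimes2}(|R|\le\eta)\ge1/2\}$ satisfies $\E[W_j\one_\cA]\to1$.

Since $\alpha_1b^2<1$, we can choose $\eta>0$ and $\vartheta<1$ such that $\alpha_1k(R)\le\vartheta R^2/2$ for $|R|\le\eta$. Then
\[
\E[W_j^2\one_\cA]\le2\pi^{\otimes2}\big((1+k(R))^j\one(|R|\le\eta)\big)\le2\pi^{\otimes2}\big(e^{\vartheta nR^2/2}\big)\le\frac2{\sqrt{1-\vartheta}}.
\]
By the Paley--Zygmund inequality, $m$ is subcritical. Theorem \ref{t:lognormal} gives contiguity and the lognormal limit, with $\sigma^2=\log\E e^{\alpha b^2N^2/2}=-\frac12\log(1-\alpha b^2)$.

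\emph{Above the threshold.} Let $\alpha>\alpha_*$. Choose $t<1$ and $s\in(0,1/2]$ such that $te^{-As}\alpha>\alpha_*$. By \eqref{eq:RS} and the monotonicity of $\mathsf{KL}_j$, we have $\Psi(te^{-As},0)\ge cn$ for some $c>0$. Lemma \ref{l:renyi} gives $\Psi(t,-s)\ge cn$, that is, $\E(W^{(t)})^{1-s}\le e^{-csn}$. The sequence $\E W_j^{1-s}$ is nonincreasing, and a Poisson$(tm)$ variable is at most $m$ with high probability. So $\E W_m^{1-s}\le2e^{-csn}$ for large $n$, and Markov's inequality completes the proof. \qed

\medskip
We finish by checking the example $\varphi(z)=\cos^2(Tz)$. As $T\to\infty$, we have $J_L(1)\to1-\log2$, $\E L(N)^2\to3/2$, and $k(q_0)\to0$ for each fixed $q_0\in(0,1)$. For $q\le q_0$,
\[
J_L(q)\le k(q)\le(q/q_0)^2k(q_0),
\]
while $I(q)\ge cq^2$. For $q\ge q_0$, we have $I(q)/J_L(q)\ge I(q_0)/J_L(1)$. Since $I(q_0)\to I(1)=\log2$ as $q_0\to1$, it follows that
\[
\alpha_*\to\frac{\log2}{1-\log2}>2.
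\]
At $\alpha=2$, the diagonal terms alone give $\E W_m^2\ge2^{-n}(\E L(N)^2)^{2n}$. This grows exponentially for large $T$, because $(3/2)^2>2$.

\begin{thebibliography}{DGHL26}
\bibitem[ALR87]{ALR} M.~Aizenman, J.~L.~Lebowitz and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112 (1987).
\bibitem[ALS21]{ALS} E.~Abbe, S.~Li and A.~Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. \emph{FOCS} 2021.
\bibitem[APZ19]{APZ} B.~Aubin, W.~Perkins and L.~Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52 (2019).
\bibitem[Ban18]{Ban} D.~Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.} 23 (2018).
\bibitem[BKM+19]{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.} 116 (2019); arXiv:1708.03395.
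\bibitem[CEJ+18]{CEJKK} A.~Coja-Oghlan, C.~Efthymiou, N.~Jaafari, M.~Kang and T.~Kapetanopoulos. Charting the replica symmetric phase. \emph{Comm. Math. Phys.} 359 (2018).
\bibitem[CKM20]{CKM} A.~Coja-Oghlan, T.~Kapetanopoulos and N.~M\"uller. The replica symmetric phase of random constraint satisfaction problems. \emph{Combin. Probab. Comput.} 29 (2020).
\bibitem[DGHL26]{DGHL} H.~Du, S.~Gong, B.~Huang and Z.~Li. Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736.
\bibitem[dJ90]{dJ} P.~de~Jong. A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34 (1990).
\bibitem[EKJ20]{EKJ} A.~El~Alaoui, F.~Krzakala and M.~Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48 (2020).
\bibitem[Fin92]{Fin} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20 (1992).
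\bibitem[Fri99]{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J.~Bourgain. \emph{J. Amer. Math. Soc.} 12 (1999).
\bibitem[Gow08]{Gow} W.~T.~Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.} 17 (2008).
\bibitem[Gro75]{Gro} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97 (1975).
\bibitem[Jan95]{Jan} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4 (1995).
\bibitem[Kun24]{Kun} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
\bibitem[MSS24]{MSS} E.~Mossel, A.~Sly and Y.~Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
\bibitem[PX21]{PX} W.~Perkins and C.~Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. \emph{STOC} 2021.
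\bibitem[RW94]{RW} R.~W.~Robinson and N.~C.~Wormald. Almost all regular graphs are Hamiltonian. \emph{Random Structures Algorithms} 5 (1994).
\bibitem[SS23]{SS} A.~Sah and M.~Sawhney. Distribution of the threshold for the symmetric perceptron. arXiv:2301.10701.
\bibitem[SX91]{SX} P.~Sarnak and X.~Xue. Bounds for multiplicities of automorphic representations. \emph{Duke Math. J.} 64 (1991).
\bibitem[Wu00]{Wu} L.~Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118 (2000).
\end{thebibliography}
\end{document}
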